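# A phase transition in the error bound for the nearest correlation matrix problem with entrywise bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how far a positive semidefinite matrix must move to become a correlation matrix obeying entrywise bounds, relative to its constraint violation. The worst ratio κ also gives the worst-case size of the smallest Lagrange multiplier. In the Frobenius norm, κ has order $\sqrt n$ without the bounds, while the classical estimate with a fixed Slater margin is $O(n)$. For lower bounds of size at most $\rho\in(0,1)$, with at most $D\ge3$ of them in each row, we determine the largest κ up to a factor depending only on ρ. For fixed $D$ and ρ, its order is $\sqrt n$, $\sqrt n\log n$ or an explicit larger power of $n$, according as ρ is below, at or above $2(D-1)^{1/4}/(1+\sqrt{D-1})$. Random regular patterns with the common lower bound ρ attain the same exponent. The upper estimate comes from an explicit repair algorithm, which also handles two-sided bounds. We deduce the order of the worst-case number of dual projected gradient steps needed to halve the error, and a lower bound for an active-set L-BFGS method with bounded scaling matrices.

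**Keywords** Matrix approximation · Error bound · Dual problem · Stress testing · Phase transition

**Mathematics Subject Classification** 90C22 · 90C31 · 65K05

## 1 Introduction

We study the problem

$$
\begin{cases}\min & \frac12\|X-C\|^2\\ \text{s.t.} & X_{ii}=1,\quad i=1,\dots,n,\\ & l_{ij}\le X_{ij}\le u_{ij},\quad ij\in G,\\ & X\in\mathcal S^n_+.\end{cases}\tag{1.1}
$$

Here $C$ is symmetric, $\mathcal S_+^n$ is the positive semidefinite cone, and $\|\cdot\|$ is the Frobenius or Euclidean norm. The *pattern* $G$ is a simple graph on $\{1,\dots,n\}$, and the bounds may be infinite. Let $\mathcal P$ be the polyhedron defined by the linear constraints, and suppose that $\mathcal F=\mathcal P\cap\mathcal S^n_+$ is nonempty. We call (1.1) a *floor problem of height* $\rho\in[0,1)$ if all $u_{ij}=+\infty$ and all $l_{ij}\le\rho$.

When $G$ has no edges, (1.1) is the nearest correlation matrix problem of Higham (2002). The bounds come from stress testing, where a floor expresses that a correlation is high in a crisis.

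Write the linear constraints as $\langle A_i,X\rangle=b_i$ or $\langle A_i,X\rangle\ge b_i$. We use $e_ie_i^T$ for a diagonal entry and $\pm(e_ie_j^T+e_je_i^T)/\sqrt2$ for each finite bound. With $\mathcal AX=(\langle A_i,X\rangle)_i$, the dual problem (Malick 2004; Boyd and Xiao 2005) is

$$
\min_{y\in\Omega}\ \phi(y)=\tfrac12\|X(y)\|^2-b^Ty-\tfrac12\|C\|^2,\qquad X(y)=(C+\mathcal A^*y)_+ .\tag{1.2}
$$

The set Ω requires the multipliers of inequalities to be nonnegative, and $(\cdot)_+$ is the projection onto $\mathcal S^n_+$.

Boyd and Xiao (2005) solved (1.2) by gradient projection, and Gao and Sun (2009) by a smoothing Newton method. Shen et al. (2020) designed an active-set L-BFGS method for very large numbers of constraints. They tested it on intervals around zero and on positive floors, using banded and random patterns. Their analysis assumes bounded dual iterates and gives no size for the bound. This suggests a question: *when do the inequalities force the multipliers to be much larger than in the nearest correlation matrix problem?*

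As Proposition 4.1 shows, this is a question about the error bound constant

$$
\kappa=\sup_{X\in\mathcal S^n_+\setminus\mathcal P}\frac{\operatorname{dist}(X,\mathcal F)}{\operatorname{dist}(X,\mathcal P)}.\tag{1.3}
$$

Changing one row and column by ζ costs about $\zeta\sqrt n$, and changing all entries costs about $\zeta n$. Thus κ also measures how far a small stress spreads through the matrix.

The classical estimate uses a Slater point (Robinson 1975). Let $X^0\in\mathcal F$ with $X^0\succeq\nu I$, $\nu>0$. Let $Y$ be the projection of $X\succeq 0$ onto $\mathcal P$, and put $e=\|X-Y\|$. Then $X'=(\nu Y+eX^0)/(\nu+e)$ is feasible and $Y-X'=e(X'-X^0)/\nu$. Hence

$$
\kappa\le1+2n/\nu .\tag{1.4}
$$

Deng and Hu (1999) and Zhang (2000) studied such constants for general semidefinite and conic systems. Nishijima et al. (2026) recently gave explicit constants without the Slater condition and examined their tightness as the dimension grows. These works concern general linear constraints. The pattern has been studied in connection with constraint nondegeneracy (Qi 2009) and singularity degree (Tanigawa 2017). To our knowledge, its effect on the order of κ has not been determined.

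The answer depends on the number

$$
\theta=\frac{1-\sqrt{1-\rho^2}}{1+\sqrt{1-\rho^2}},\qquad\text{which satisfies}\qquad\rho=\frac{2\sqrt\theta}{1+\theta},\quad\theta\le\rho^2\le4\theta .\tag{1.5}
$$

Fix $D\ge3$ and $\rho\in(0,1)$, and put $q=D-1$. We prove that the supremum of κ over floor problems of height ρ and maximum degree at most $D$ has order

$$
\begin{cases}\sqrt n,& q\theta^2<1,\\ \sqrt n\log n,& q\theta^2=1,\\ n^{\alpha},& q\theta^2>1,\end{cases}\qquad\text{where }\alpha=1-\frac{\log(1/\theta)}{\log q}.\tag{1.6}
$$

In the last case the order is attained by a correlation matrix of rank three that violates a single floor. Random regular patterns with the common floor ρ have the same exponent. In contrast, κ is $O(\sqrt n)$ for every pattern if all the intervals contain a fixed neighborhood of zero. When every pair has a floor in $[\rho_0,\rho]$ with $\rho_0\ge0$, there is a second threshold, at $\rho_0=\rho^2$.

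Section 2 presents the repair algorithm. Section 3 proves the upper and lower estimates. Section 4 applies them to dual methods and to the test problems of Shen et al., and Section 5 concludes.

## 2 Local repair algorithm

The argument for (1.4) moves all rows toward the Slater point by the same amount. We give each row its own weight, which decays with the distance from the violated constraints. Throughout this section, $\rho\in[0,1)$ and $\mu\in(0,1-\rho]$ are parameters, and θ is given by (1.5).

### 2.1 Choice of the weights

Let $\beta_k$ be the largest number of vertices in a ball of radius $k$ in $G$. With the convention $0^0=1$, put

$$
\Gamma=(1-\theta)\sum_{k\ge0}\theta^k\sqrt{\beta_k},\qquad\text{so that }1\le\Gamma\le\sqrt n .
$$

Given $\eta\in\mathbb R^n_+$, let $M_k(i)$ be the maximum of η on the ball of radius $k$ around $i$. Define

$$
p_i=(1-\theta)\sum_{k\ge0}\theta^k\big(M_k(i)+\rho^2M_{k+1}(i)\big),\qquad t_i=\frac{5p_i}\mu,\qquad\tau_i=t_i+\eta_i,\tag{2.1}
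$$

$$
w_{ij}=\sqrt{t_it_j},\qquad h_{ij}=\sqrt{(1+\tau_i)(1+\tau_j)}-1 .\tag{2.2}
$$

**Lemma 2.1** *We have $\|\tau\|\le26\,\Gamma\|\eta\|/\mu$ and $w_{ij}\le h_{ij}\le(\tau_i+\tau_j)/2$. Moreover, for every edge $ij$,*

$$
w_{ij}-\rho h_{ij}\ge\frac{1-\rho}\mu\min\{\eta_i,\eta_j\}.\tag{2.3}
$$

*Proof* Bounding a maximum of squares by their sum gives $\|M_k\|^2\le\beta_k\|\eta\|^2$. Since $\rho^2\le4\theta$, we obtain $\|p\|\le5\Gamma\|\eta\|$, and the first claim follows. The second follows from the Cauchy–Schwarz and arithmetic–geometric mean inequalities.

Let $ij$ be an edge with $\eta_i\ge\eta_j$. We have $M_{k+1}(j)\ge M_k(i)$, and likewise with $i$ and $j$ exchanged. Therefore

$$
p_j-\theta p_i\ge(1-\theta)(\eta_j+\rho^2\eta_i),\qquad p_i-\theta p_j\ge(1-\theta)\eta_i.\tag{2.4}
$$

The function $F(a,a')=\sqrt{aa'}-\rho(a+a')/2$ is concave and positively homogeneous on $\mathbb R^2_+$, hence superadditive. By (1.5) it vanishes at $(1,\theta)$ and $(\theta,1)$. So it is nonnegative on the cone $\mathcal K=\{a\ge\theta a',\ a'\ge\theta a\}$ generated by these points. Consequently $F(p_i,p_j)\ge F(a,a')$ whenever $(a,a')\ge0$ and $(p_i-a,p_j-a')\in\mathcal K$.

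By (2.4), this applies to $(a,a')=(\eta_j,\eta_j)$. It also applies to $\frac12(\eta_i,\rho^2\eta_i)$, because $1-\theta\rho^2\le2(1-\theta)$ and $\rho^2-\theta\le(1-\theta)\rho^2$. Thus

$$
F(p_i,p_j)\ge(1-\rho)\eta_j,\qquad F(p_i,p_j)\ge\tfrac14\rho(1-\rho^2)\eta_i\ge\tfrac14\rho\mu\eta_i .
$$

Multiplying these by $1/\mu$ and $4/\mu$ and adding gives $F(t_i,t_j)\ge(1-\rho)\eta_j/\mu+\rho\eta_i$. Finally, $w_{ij}-\rho h_{ij}\ge F(t_i,t_j)-\rho(\eta_i+\eta_j)/2$, which proves (2.3). □

### 2.2 Algorithm

**Algorithm 1: Local repair**

1. Input $X\succeq0$, the parameters ρ and μ, and a correlation matrix $Z$.
2. Obtain the projection $Y$ of $X$ onto $\mathcal P$ by clipping entries. Set $E=X-Y$ and $\eta_i=\max_j|E_{ij}|$.
3. Compute the weights (2.1) and (2.2).
4. Return $\hat X$, where $\hat X_{ii}=1$ and $\hat X_{ij}=(X_{ij}+w_{ij}Z_{ij})/(1+h_{ij})$ for $i\ne j$.

**Proposition 2.2** *The output $\hat X$ is a correlation matrix, and*

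$$
|\hat X_{ij}-X_{ij}|\le\tau_i+\tau_j,\qquad\|\hat X-X\|\le\frac{52}\mu\sqrt n\,\Gamma\operatorname{dist}(X,\mathcal P).
$$

*Proof* The matrix $X+(\sqrt{t_it_j}Z_{ij})_{ij}+\operatorname{Diag}(\eta_i-E_{ii})$ is positive semidefinite and has diagonal entries $1+\tau_i$. Its rescaling to unit diagonal is $\hat X$.

For $i\ne j$ we have $\hat X_{ij}-X_{ij}=w_{ij}Z_{ij}-h_{ij}\hat X_{ij}$, whose modulus is at most $2h_{ij}\le\tau_i+\tau_j$. On the diagonal, $|E_{ii}|\le\tau_i$. Hence $\|\hat X-X\|\le2\sqrt n\|\tau\|$. Now use Lemma 2.1 and $\|\eta\|\le\|E\|$. □

**Remark 2.1** The algorithm needs no spectral decomposition. One pass over the edges produces $M_{k+1}$ from $M_k$, and the sequence is constant after at most $n-1$ passes. If all violations are at most ζ and $i$ is at distance $k$ from the rows containing them, then $\tau_i\le26\zeta\theta^k/\mu$.

**Remark 2.2** Shrinking toward a target matrix (Higham et al. 2016) and rescaling to unit diagonal (Rebonato and Jäckel 1999) are established repair techniques. What we add is the choice (2.1) of row weights, which will keep every bound satisfied.

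## 3 Error bound analysis

For the upper estimate we use either of the following assumptions.

- **(B1)** There are $\rho\in[0,1)$, $\mu\in(0,1-\rho]$ and a correlation matrix $Z$ such that $l_{ij}+\mu\le Z_{ij}\le u_{ij}-\mu$ and $l_{ij}\le\rho Z_{ij}\le u_{ij}$ on all edges.
- **(B2)** The degrees of $G$ are at most $D$, where $D\ge1$, and some $X^0\in\mathcal F$ satisfies $X^0\succeq\nu I$ with $\nu>0$. In this case we put $\rho=D/(D+\nu)$ and $\mu=1-\rho$.

A floor problem of height ρ satisfies (B1) with $Z$ the all-ones matrix and $\mu=1-\rho$. Assumption (B2) permits $l_{ij}=u_{ij}$.

### 3.1 The upper estimate

**Theorem 3.1** *Under (B1) or (B2), $\kappa\le52\sqrt n\,\Gamma/\mu$.*

*Proof* By Proposition 2.2, it suffices to show that $\hat X_{ij}\in[l_{ij},u_{ij}]$ on every edge. If $h_{ij}=0$, then $w_{ij}=E_{ij}=0$ and $\hat X_{ij}=Y_{ij}$. Otherwise

$$
\hat X_{ij}=\frac{Y_{ij}+h_{ij}\xi}{1+h_{ij}},\qquad\xi=\frac{E_{ij}+w_{ij}Z_{ij}}{h_{ij}},
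$$

and it is enough to prove $\xi\in[l_{ij},u_{ij}]$.

Assume (B1). By Lemma 2.1, $w_{ij}/h_{ij}=(1-\lambda)\rho+\lambda$ for some $\lambda\in[0,1]$. Then $w_{ij}Z_{ij}/h_{ij}$ lies in $[l_{ij}+\lambda\mu,\,u_{ij}-\lambda\mu]$. Since $|E_{ij}|\le\min\{\eta_i,\eta_j\}$, inequality (2.3) gives $|E_{ij}|/h_{ij}\le\lambda\mu$, as required.

Assume (B2). The weights do not depend on $Z$, so we may choose $Z$ after computing them. On edges with $h_{ij}>0$ we have $w_{ij}\ge\rho h_{ij}>0$, and we put $Z_{ij}=(h_{ij}X^0_{ij}-E_{ij})/w_{ij}$. Elsewhere we put $Z_{ij}=X^0_{ij}$. On the modified entries, (2.3) gives

$$
|Z_{ij}-X^0_{ij}|\le\frac{h_{ij}-w_{ij}+|E_{ij}|}{w_{ij}}\le\frac{(1-\rho)h_{ij}}{w_{ij}}\le\frac{1-\rho}\rho=\frac\nu D .
$$

So $Z-X^0$ has spectral norm at most ν, and $Z$ is a correlation matrix. With this choice, $\xi=X^0_{ij}$. □

**Remark 3.1** A pattern of half-bandwidth $n_r$ has $\beta_k\le2n_rk+1$. Under (B2) with fixed $n_r$ and ν, it follows that $\kappa=O(\sqrt n)$, whatever the bounds are.

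**Remark 3.2** Suppose that every interval contains $[-\mu,\mu]$, where $0<\mu\le1$. Take $Z=I$ and use the simpler weights $t_i=(1/\mu-1)\eta_i$, so that $\tau=\eta/\mu$. Then $|\xi|=|E_{ij}|/h_{ij}\le\mu$ and $|\hat X_{ij}-X_{ij}|\le(\tau_i+\tau_j)/2$. Hence $\kappa\le\sqrt n/\mu$ for every pattern.

### 3.2 Sharpness for a given degree

The lower estimates use positive semidefinite stress matrices, a tool from rigidity theory (Connelly 1982). Our stresses are only approximately in equilibrium, and the next lemma accounts for the error.

For a subtree $T$ of $G$, a *stress on $T$* is a nonzero matrix $S\succeq0$ that is supported on the vertices and edges of $T$ and has nonpositive off-diagonal entries. The rows of a matrix $V$ are denoted by $v_i$.

**Lemma 3.2** (i) *If $S,X\succeq0$ and $V^TV\succeq\lambda I$ with $\lambda>0$, then*

$$
\langle S,VV^T-X\rangle\le\sqrt{2/\lambda}\,\|SV\|\,\|VV^T-X\|.
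$$

(ii) *Consider a floor problem, and let $VV^T\in\mathcal F$ with $V^TV\succeq\lambda I$, $\lambda>0$. Suppose that $\langle v_i,v_j\rangle=l_{ij}\in(-1,1)$ on the edges of a subtree $T$, and that $\langle v_i,v_j\rangle>l_{ij}$ on all other edges. Then every stress $S$ on $T$ satisfies*

$$
\kappa\,\|SV\|\ge\sqrt{\lambda/2}\,\|S\| .
$$

*Proof* (i) Let Π be the orthogonal projector onto the range of $V$, and let $S_0=(I-\Pi)S(I-\Pi)$. Then $\langle S_0,VV^T-X\rangle\le0$. Since $VV^T\succeq\lambda\Pi$, we also have $\|S-S_0\|^2\le2\|S\Pi\|^2\le2\|SV\|^2/\lambda$. Apply the Cauchy–Schwarz inequality to $S-S_0$.

(ii) For small $\epsilon>0$ there is a matrix $V_\epsilon$, tending to $V$, such that $C_\epsilon=V_\epsilon V_\epsilon^T$ agrees with $VV^T+\epsilon S$ on the diagonal and on the edges of $T$. To construct it, rescale the vector at one vertex of $T$ and proceed outward along $T$. Each new vector needs a prescribed norm and a prescribed inner product with one earlier vector. A nearby solution exists because the two original vectors are linearly independent.

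For small ε the other floors still hold, so $\operatorname{dist}(C_\epsilon,\mathcal P)=\epsilon\|S\|$. For $X\in\mathcal F$, the signs of the entries of $S$ give $\langle S,VV^T-X\rangle\ge0$, and so $\langle S,C_\epsilon-X\rangle\ge\epsilon\|S\|^2$. Apply (i) to $V_\epsilon$, with $X$ the projection of $C_\epsilon$ onto $\mathcal F$, and let $\epsilon\to0$. □

Taking $V$ to be the all-ones vector and $S=e_1e_1^T$ shows that

$$
\kappa\ge\sqrt{n/2}\quad\text{for every floor problem.}\tag{3.1}
$$

Together with Remark 3.2, this gives the order $\sqrt n$ when $G$ has no edges.

We now construct stresses that are in equilibrium except at the leaves. A *branching tree* is a finite tree with two adjacent roots $o,o'$ of depth zero, in which each vertex $i$ has either no children or $q_i\ge2$ children. Vertices without children are called leaves. Put $c_o=c_{o'}=1$, and $c_j=c_i/(\theta q_i)$ for each child $j$ of $i$. Let $T_r$ be the part of $T$ of depth at most $r$.

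**Lemma 3.3** *For $\rho\in(0,1)$ there is $\zeta_0>0$ such that the following holds for every $\zeta\in[0,\zeta_0]$ and every branching tree $T$. There are unit vectors $v_i\in\mathbb R^3$, $i\in T$, with inner product $\rho-\zeta$ on $oo'$ and ρ on the other edges. For each $r\ge0$ there is a stress $S^r$ on $T_r$ such that:*

(a) *$S^r_{oo'}=-1$, and $S^r_{jj}\ge c_j$ for $j\in T_r$;*

(b) *row $j$ of $S^rV$ has norm at most $2c_j$ if $j$ is a leaf of $T_r$, and is zero otherwise.*

*Proof* Put $s=\sqrt\theta$, $\rho'=\rho-\zeta$ and $\omega=\rho/s+\rho'-2=\rho(1-s)-\zeta$. Choose $\zeta_0$ so small that $\omega\ge0$ and $s\sqrt{1-\rho'^2}\le\sqrt{1-\rho^2}$ for all $\zeta\le\zeta_0$. Let $i'$ denote the parent of $i$, or the other root if $i$ is a root.

Choose the two root vectors and proceed by depth. The children of $i$ must lie on the circle with center $\rho v_i$ and radius $\sqrt{1-\rho^2}$ in the plane perpendicular to $v_i$. The set of means of $q_i\ge2$ points of this circle is connected and invariant under rotation, and it contains the center and the circle. It is therefore the whole disc. So we can place the children with mean

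$$
\bar v_i=\begin{cases}\rho v_i-s(v_{i'}-\rho'v_i),& i\text{ a root},\\ \rho v_i-\theta(v_{i'}-\rho v_i)=2sv_i-s^2v_{i'},&\text{otherwise.}\end{cases}
$$

Define

$$
S^r=(e_o-e_{o'})(e_o-e_{o'})^T+\sum_{j\in T_r\setminus\{o,o'\}}c_j(e_j-se_{j'})(e_j-se_{j'})^T+\omega\sum_i e_ie_i^T,
$$

where the last sum runs over the roots that have children in $T_r$. This is a stress satisfying (a).

The children of a vertex $i$ have equal weights, with sum $c_i/s^2$. If $i$ has children in $T_r$, row $i$ of $S^rV$ is therefore

$$
(2+\omega)v_i-v_{i'}-\bar v_i/s\quad\text{for a root},\qquad c_i(2v_i-sv_{i'}-\bar v_i/s)\quad\text{otherwise}.
$$

Both expressions vanish. At a leaf $j$ the row is $v_j-v_{j'}$ or $c_j(v_j-sv_{j'})$. This proves (b). □

We can now state the main result. Let $K(n,D,\rho)$ be the supremum of κ over floor problems of order $n$, height ρ and maximum degree at most $D$.

**Theorem 3.4** *Let $n\ge8$, $D\ge3$, $q=D-1$ and $\rho\in(0,1)$. Then*

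$$
\frac1{80}\sqrt n\,\Gamma_*\le K(n,D,\rho)\le\frac{91}{1-\rho}\sqrt n\,\Gamma_*,\qquad\Gamma_*=(1-\theta)\sum_{k\ge0}\theta^k\sqrt{\min\{n,q^k\}}.\tag{3.2}
$$

*For fixed $D$ and ρ, the order of $K(n,D,\rho)$ is given by (1.6).*

*If $q\theta^2>1$, there are also a constant $c=c(D,\rho)>0$ and a problem in this class with the following property. For each $\zeta\in(0,\zeta_0]$, some correlation matrix $C$ of rank three violates exactly one floor, by ζ, and has $\operatorname{dist}(C,\mathcal F)\ge c\,\zeta n^\alpha$.*

*Proof* Since $\beta_k\le\min\{n,3q^k\}$, the upper estimate follows from Theorem 3.1.

For the lower estimate, take a branching tree of depth $R$ in which vertices of equal depth have equally many children, at most $q$. Let $2N_k$ be the number of vertices of depth $k$, and suppose that $N_R\le n/8$. The tree then has at most $n/2$ vertices. Let $G$ consist of this tree and isolated vertices, with floor ρ on each edge.

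Use Lemma 3.3 with $\zeta=0$ on the tree. Assign the three coordinate vectors of $\mathbb R^3$ as evenly as possible to the isolated vertices. Then $V^TV\succeq(n/12)I$.

Put $a_k=\theta^k\sqrt{N_k}$. The sum of $c_j^2$ over the vertices of depth $k$ is $2/a_k^2$. Let $B$ be the upper triangular matrix with $B_{kr}=a_r/a_k$ for $0\le k\le r\le R$. For nonzero $z\ge0$, the stress $S=\sum_rz_ra_rS^r$ satisfies

$$
\|S\|^2\ge2\|Bz\|^2,\qquad\|SV\|^2\le8\|z\|^2 .
$$

The first inequality follows from (a). The second follows from (b), since the matrices $S^rV$ are supported on different rows. As $B$ is entrywise nonnegative, its spectral norm $\|B\|_2$ is attained at some $z\ge0$. Lemma 3.2(ii) gives

$$
\kappa\ge\tfrac1{10}\sqrt n\,\|B\|_2 .\tag{3.3}
$$

Now let $R$ be the largest integer with $q^R\le n/8$. Take $N_k=q^k$ and put $x=\theta\sqrt q$, so that $B_{kr}=x^{r-k}$. We claim that

$$
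\|B\|_2\ge\frac14\sum_{k=0}^Rx^k .\tag{3.4}
$$

If $x\le1$, testing with the all-ones vector and using Chebyshev's sum inequality gives

$$
\|B\|_2\ge\sum_{k=0}^R\Big(1-\frac k{R+1}\Big)x^k\ge\frac12\sum_{k=0}^Rx^k .
$$

If $x>1$, take $z'_k=x^{-k}$ and $z_r=x^r$. Then $z'^TBz=\sum_{k\le r}x^{2(r-k)}\ge\frac12\|z'\|^2\|z\|^2$. Moreover $\|z'\|\|z\|=x^R\sum_{k=0}^Rx^{-2k}\ge\frac12\sum_{k=0}^Rx^k$. This proves (3.4).

Next let $q'=\lfloor n/(8q^R)\rfloor$, so that $1\le q'<q$ and $q'q^R\ge n/16$. If $q'\ge2$, form a second tree by giving each leaf $q'$ children. If $q'=1$, keep the same tree. In either case the upper right entry of the corresponding matrix $B$ is at least $\theta^{R+1}\sqrt n/4$. Since

$$
\Gamma_*\le\sum_{k=0}^Rx^k+\theta^{R+1}\sqrt n,
$$

one of the two trees has $\|B\|_2\ge\Gamma_*/8$. With (3.3), this proves (3.2).

For fixed $D$ and ρ, the number $q^R$ has order $n$, and $\Gamma_*$ has the order of $\sum_{k\le R}x^k$. This gives (1.6).

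For the last assertion, use the first tree with $\zeta>0$ and put $C=VV^T$. Every $X\in\mathcal F$ satisfies $\langle S^R,C-X\rangle\ge2\zeta$, while $\|S^RV\|\le\sqrt8\,x^{-R}$. Lemma 3.2(i) yields $\|C-X\|\ge\zeta\sqrt n\,x^R/7$, which has order $\zeta n^\alpha$. □

**Remark 3.3** The equation $q\theta^2=1$ is equivalent to $\rho=2q^{1/4}/(1+\sqrt q)$. This critical height is about $0.866$ for $D=10$, exactly $0.6$ for $D=82$, and about $0.388$ for $D=600$. Estimate (3.2) is uniform in $D$. For $D$ proportional to $n$ and fixed $\rho>0$, it shows that the order $n$ in (1.4) is attained.

### 3.3 Random patterns

The large exponent does not require a specially chosen pattern.

**Theorem 3.5** *Fix $D\ge3$ and $\rho\in(0,1)$. Let $G$ be a uniformly random $D$-regular graph, with $Dn$ even, and impose the floor ρ on every edge. Then*

$$
\frac{\log\kappa}{\log n}\to\max\{\tfrac12,\alpha\}\quad\text{in probability.}
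$$

*If $q\theta^2>1$, then for each $\varepsilon>0$ there is $c>0$ such that, for large $n$, $\kappa\ge cn^\alpha$ with probability at least $1-\varepsilon$.*

*Proof* By (3.1) and Theorem 3.4, only the last assertion needs proof. Implied constants may depend on $D$ and ρ.

*Counting cycles.* Pair $Dn$ half-edges uniformly at random. The resulting graph is simple with probability bounded away from zero, and conditionally on this it is a uniform $D$-regular graph (Bollobás 1980).

Expose one edge $oo'$ at vertex $o=1$, stopping if it is a loop, and continue by breadth-first search from $\{o,o'\}$. Call a newly exposed edge *surplus* if it leads to a vertex already discovered. While the vertices of depth at most $k$ are processed, at most $4q^{k+1}$ edges are exposed and at most $4q^{k+1}$ vertices are discovered. Each exposed edge is thus surplus with conditional probability at most $4q^{k+1}/n$. So the expected number of surplus edges with an end of depth at most $k$ is $O(q^{2k}/n)$. This remains true after conditioning on simplicity.

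*Choosing the tree.* Fix a positive integer $L$ with $\cos(\pi/(2L))>\rho$. Call a vertex *spoiled* if it is within distance $L$ of an end of a surplus edge. The expected number of spoiled vertices of depth $k$ is $O(q^{2k}/n)$.

Let $R$ be the largest integer with $q^{R+2L}\le n/8$. Grow a branching tree $T$ from $o,o'$ by giving each unspoiled vertex of depth less than $R$ its $q$ children in the search tree. A vertex $j$ of depth $k$ has $c_j=(q\theta)^{-k}$, so

$$
\mathbb E\sum_{j\text{ leaf of }T}c_j^2\le2q^{-R}\theta^{-2R}+\sum_{k<R}O(\theta^{-2k}/n)=O(\theta^{-2R}/n).
$$

By Markov's inequality, for large $n$ the following hold with probability at least $1-\varepsilon$: both roots are unspoiled, and the sum over the leaves is $O(\theta^{-2R}/(\varepsilon n))$. We work on this event. Every vertex of $T$ is then at distance at least $L$ from the ends of all surplus edges.

*Extending the vectors.* Let $f_1,\dots,f_4$ be the coordinate vectors of $\mathbb R^4$. Place the vectors of Lemma 3.3, with $\zeta=0$, in the span of $f_1,f_2,f_3$. Define

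$$
\psi(v,k)=\cos\frac{\pi k}{2L}\,v+\sin\frac{\pi k}{2L}\,f_4,\qquad0\le k\le L .
$$

Paths of length at most $L$ starting in $T$ use no surplus edge. Hence a vertex at distance $k\le L$ from $T$ has a unique nearest vertex $i\in T$, and we give it the vector $\psi(v_i,k)$. An edge outside $T$ with an end at distance less than $L$ from $T$ belongs to the search tree, so both its ends have the same nearest vertex.

At least $n/2$ vertices are farther than $2L$ from $T$. Among them, greedily select at least $n/(6q^{2L})$ vertices at mutual distances greater than $2L$, and split them into four nearly equal groups. For $a=1,2,3$, give the vector $\psi(f_a,k)$ to each vertex at distance $k\le L$ from a member of group $a$. Give $f_4$ to all remaining vertices.

Then $V^TV\succeq c'nI$ for a constant $c'>0$. On each edge outside $T$, the angle between the two vectors is at most $\pi/(2L)$, so its floor holds strictly. Apply Lemma 3.2(ii) to $S^R$. Since $\|S^R\|\ge1$ and $\|S^RV\|=O(\theta^{-R}/\sqrt{\varepsilon n})$, the constant κ is at least a positive multiple of $n\theta^R$. This has order $n^\alpha$. □

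### 3.4 Complete patterns

Adding constraints can decrease κ. If all pairs have similar floors, the vectors lie in a spherical cap, and the configurations above are excluded. The repair in part (i) below moves vectors toward a common average, an idea that Finger (1997) used to raise correlations.

**Theorem 3.6** *Let $0\le\rho_0\le\rho<1$, and consider floor problems on the complete graph with all floors in $[\rho_0,\rho]$.*

(i) *If $\rho_0>\rho^2$, then $\sqrt{n/2}\le\kappa\le6\sqrt n/(\sqrt{\rho_0}-\rho)$.*

(ii) *If $\rho_0<\rho^2$, then for all large $n$ some such problem has $\kappa\ge cn$, where $c=c(\rho_0,\rho)>0$.*

*Proof* (i) The lower estimate is (3.1). By convexity, moving $X$ toward its projection onto $\mathcal F$ does not decrease the ratio in (1.3). We may therefore let $e=\operatorname{dist}(X,\mathcal P)$ tend to zero. Define $E$ and η as in Algorithm 1, and write $X=VV^T$.

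All entries of $X$ are at least $\rho_0-e>0$. Hence the shortest vector $z_0$ in the convex hull of the $v_i$ satisfies $\langle z_0,v_i\rangle\ge\|z_0\|^2\ge\rho_0-e$. With $z=z_0/\|z_0\|$, the numbers $z_i=\langle z,v_i\rangle$ lie in $[\sqrt{\rho_0-e},\sqrt{1+e}]$.

Put $\chi=\sqrt{\rho_0}-\rho$ and $t_i=2\eta_i/\chi$. Let $\hat X$ be the Gram matrix of the normalized vectors $v_i+t_iz$. Then

$$
\hat X_{ij}-X_{ij}=t_i(z_j-X_{ij}z_i)+t_j(z_i-X_{ij}z_j)-\tfrac12X_{ij}(E_{ii}+E_{jj})+O\big((\eta_i+\eta_j)^2\big).
$$

Both differences in parentheses have modulus at most $1+o(1)$. So for small $e$ the change is at most $3(\eta_i+\eta_j)/\chi$ in modulus, and $\|\hat X-X\|\le6\sqrt n\,e/\chi$.

It remains to check the floors. If $X_{ij}\ge\rho+\chi/4$, then $\hat X_{ij}\ge l_{ij}$ for small $e$. Otherwise both differences are at least $3\chi/4-o(1)$, so the entry increases by at least $(1-o(1))(\eta_i+\eta_j)$. This suffices because $X_{ij}\ge l_{ij}-(\eta_i+\eta_j)/2$.

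(ii) Fix $N\ge2$ with $\rho^2-(1-\rho^2)/(N-1)>\rho_0$. Let $v_1$ be a unit vector of $\mathbb R^N$, and let $f_1,\dots,f_N$ be unit vectors forming a centered regular simplex in $v_1^\perp$. Split $\{2,\dots,n\}$ into $N$ nearly equal groups. For $j$ in group $a$, put $v_j=\rho v_1+\sqrt{1-\rho^2}f_a$, and let $n_j$ be the size of that group. These $N$ vectors span $\mathbb R^N$, so $V^TV\succeq c'nI$ for a constant $c'>0$.

Impose the floor ρ on the star centered at 1, and $\rho_0$ elsewhere. The latter floors hold strictly. The matrix

$$
S=\sum_{j\ge2}n_j^{-1}(e_j-\rho e_1)(e_j-\rho e_1)^T
$$

is a stress on the star, and $\|S\|\ge N\rho^2$. The first row of $SV$ vanishes, and the others have norm $O(1/n)$. Thus $\|SV\|=O(n^{-1/2})$, and Lemma 3.2(ii) completes the proof. □

## 4 Dual methods and test problems

In this section we assume $\kappa<\infty$, which holds under (B1) or (B2). Let $\bar X$ solve (1.1), and put $\Delta=\|C-\bar X\|$ and $r^0=\operatorname{dist}(C,\mathcal P)$.

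### 4.1 Multipliers and iteration counts

Our normalization of the $A_i$ gives $\|\mathcal AX\|^2\le2\|X\|^2$, so $\nabla\phi$ is 2-Lipschitz. It also gives

$$
\operatorname{dist}(X,\mathcal P)=\max\{y^T(b-\mathcal AX):y\in\Omega,\ \|y\|\le1\}.\tag{4.1}
$$

The Lagrangian $\mathcal L(X,y)=\frac12\|X-C\|^2+y^T(b-\mathcal AX)$ attains its minimum $-\phi(y)$ over $X\succeq0$ at $X(y)$. By strong convexity, $\mathcal L(X,y)\ge-\phi(y)+\frac12\|X-X(y)\|^2$ for all $X\succeq0$. Taking $X=\bar X$ and $X=C$, we obtain for $y\in\Omega$

$$
\tfrac12\|\bar X-X(y)\|^2\le\phi(y)+\tfrac12\Delta^2,\tag{4.2}
$$

$$
\tfrac12\|C-X(y)\|^2\le\phi(y)+r^0\|y\|\qquad\text{if }C\succeq0.\tag{4.3}
$$

The next proposition is an instance of the known duality between error bounds and bounded multipliers (see Bauschke et al. 1999). We include the proof to obtain the exact constant.

**Proposition 4.1** *For every $C$, problem (1.2) has optimal value $-\Delta^2/2$ and a solution with $\|y^*\|\le\kappa\Delta$. No constant smaller than κ has this property.*

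*Proof* Let $X\succeq0$, and let $X'$ be its projection onto $\mathcal F$. Optimality of $\bar X$ gives

$$
\langle\bar X-C,X-\bar X\rangle\ge\langle\bar X-C,X-X'\rangle\ge-\kappa\Delta\operatorname{dist}(X,\mathcal P).
$$

By (4.1) and the minimax theorem, there is $y^*\in\Omega$ with $\|y^*\|\le\kappa\Delta$ such that

$$
\langle\bar X-C,X-\bar X\rangle+(y^*)^T(b-\mathcal AX)\ge0\quad\text{for all }X\succeq0 .
$$

Hence $\mathcal L(X,y^*)\ge\Delta^2/2$ for all $X\succeq0$, that is, $\phi(y^*)\le-\Delta^2/2$. By (4.2), $y^*$ is optimal, and every dual solution $y$ has $X(y)=\bar X$.

If $C\in\mathcal S^n_+\setminus\mathcal P$, then (4.3) gives $\|y\|\ge\Delta^2/r^0$ for every dual solution. The supremum of $\Delta/r^0$ over such $C$ is κ. □

We recall what we need about N-L-BFGS, which is Algorithm 2 of Shen et al. (2020). It has parameters $\sigma,\gamma\in(0,\frac12)$ and $\delta\in(0,1)$. With $g^j=\nabla\phi(y^j)$, it sets $y^{j+1}=P_\Omega(y^j+\lambda^jd^j)$, where $0<\lambda^j\le1$ and $d^j$ is a safe step $d^{j1}$ or a fast step $d^{j2}$.

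- On the free variables, $d^{j1}$ is $-H^j$ times the corresponding part of $g^j$, where $H^j$ is a principal submatrix of the L-BFGS matrix. Each other component of $d^{j1}$ lies between $0$ and $-g_i^j$.
- Each component of $d^{j2}$ equals $d_i^{j1}$ or $-y_i^j$. The fast step is used only if $(g^j)^Td^{j2}\le\gamma(g^j)^Td^{j1}$.
- The line search enforces $\phi(y^{j+1})\le\phi_p^j+\sigma\lambda^j(g^j)^Td^j$. Here $\phi_p^0=\phi(y^0)$, and $\phi_p^{j+1}$ is a convex combination of $\phi_p^j$ and $\phi(y^{j+1})$, with weight at least $1-\delta$ on the latter.

**Theorem 4.2** *Let all methods start at $y^0=0$.*

(i) *For every $C$ and $k\ge1$, gradient projection with step $\frac12$ satisfies $\|X(y^k)-\bar X\|\le\kappa\Delta\sqrt{2/k}$.*

(ii) *Let $C\in\mathcal S^n_+\setminus\mathcal P$, and suppose that $\|X(y^k)-\bar X\|\le\Delta/2$. Then*

$$
k\ge\frac1{32\Lambda}\Big(\frac\Delta{r^0}\Big)^2 .
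$$

*Here $\Lambda=1$ for gradient projection with step $\frac12$. For N-L-BFGS, $\Lambda=\Lambda_0/(\sigma\gamma(1-\delta))$, provided that $0\prec H^j\preceq\Lambda_0I$ for all $j<k$, with $\Lambda_0\ge1$.*

*Proof* (i) Since $\nabla\phi$ is 2-Lipschitz, $\phi(y^k)-\phi(y^*)\le\|y^*\|^2/k$ (Beck and Teboulle 2009, Theorem 3.1). Combine this with (4.2) and Proposition 4.1.

(ii) We have $\phi(0)=0$. For N-L-BFGS, the form of the safe step gives $\|d^{j1}\|^2\le-\Lambda_0(g^j)^Td^{j1}$. The switching rule and the line search then give

$$
\phi(y^{j+1})\le\phi_p^{j+1}\le\phi_p^j-\lambda^j\|d^{j1}\|^2/\Lambda .
$$

Thus $\phi(y^k)\le0$ and $\sum_{j<k}\lambda^j\|d^{j1}\|^2\le\Lambda\Delta^2/2$. Both kinds of step satisfy $|y_i^{j+1}|\le|y_i^j|+\lambda^j|d_i^{j1}|$. By the Cauchy–Schwarz inequality,

$$
\|y^k\|\le\Delta\sqrt{k\Lambda/2}.
$$

For gradient projection, the same conclusions hold with $\Lambda=1$, because $\phi(y^{j+1})\le\phi(y^j)-\|y^{j+1}-y^j\|^2$.

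Finally, $\|C-X(y^k)\|\ge\Delta/2$, so (4.3) gives $\Delta^2/8\le r^0\|y^k\|$. The claim follows. □

Over positive semidefinite data $C$, the worst-case number of gradient projection steps needed to halve the initial error therefore lies between $\kappa^2/32$ and $\lceil8\kappa^2\rceil$. For floor problems of fixed degree and height, its worst order is $n$, $n\log^2n$ or $n^{2\alpha}$ in the three cases of (1.6). N-L-BFGS can improve on these orders only if the upper bound on $H^j$, which is part of assumption (A2) of Shen et al., grows with $n$.

### 4.2 The test problems

We report no new computations, but the estimates apply to the constraint sets tested by Shen et al. (2020).

Their families E1 and E2 impose $|X_{ij}|\le0.1$ and $|X_{ij}|\le0.2$ on the pattern. Remark 3.2 gives $\kappa\le10\sqrt n$ and $\kappa\le5\sqrt n$, regardless of the number and positions of the constraints.

Their example E4 uses floors in $[0.5,0.6]$. If such floors are imposed on all pairs, Theorem 3.6(i) gives $\kappa\le57\sqrt n$. If they are imposed only on selected positions, the worst case is different. At height $0.6$ we have $\theta=1/9$, so the worst-case exponent exceeds $\frac12$ for every fixed $D\ge83$.

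These statements concern the worst data matrix for each constraint set. They do not predict the running time on a particular instance.

## 5 Conclusion

For floor problems of fixed degree and height, the worst error bound constant has order $\sqrt n$ exactly when $(D-1)\theta^2<1$. The local repair decays by the factor θ along each edge, and the tree examples show that no other repair achieves a better worst-case order. The same threshold governs the exponent for random regular patterns, the size of the multipliers, and the cost of dual gradient projection.

Several points remain open. The two sides of (3.2) differ by a factor of order $1/(1-\rho)$. We have not determined the logarithmic factor for random patterns at the threshold, nor the order in the borderline case $\rho_0=\rho^2$ of Theorem 3.6. We also do not claim that the dependence on $D$ and ν under (B2) is sharp.

## References

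Bauschke HH, Borwein JM, Li W (1999) Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization. Math Program 86:135–160

Beck A, Teboulle M (2009) A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J Imaging Sci 2:183–202

Bollobás B (1980) A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. Eur J Combin 1:311–316

Boyd S, Xiao L (2005) Least-squares covariance matrix adjustment. SIAM J Matrix Anal Appl 27:532–546

Connelly R (1982) Rigidity and energy. Invent Math 66:11–33

Deng S, Hu H (1999) Computable error bounds for semidefinite programming. J Glob Optim 14:105–115

Finger CC (1997) A methodology to stress correlations. RiskMetrics Monitor, fourth quarter

Gao Y, Sun DF (2009) Calibrating least squares semidefinite programming with equality and inequality constraints. SIAM J Matrix Anal Appl 31:1432–1457

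Higham NJ (2002) Computing the nearest correlation matrix—a problem from finance. IMA J Numer Anal 22:329–343

Higham NJ, Strabić N, Šego V (2016) Restoring definiteness via shrinking, with an application to correlation matrices with a fixed block. SIAM Rev 58:245–263

Malick J (2004) A dual approach to semidefinite least-squares problems. SIAM J Matrix Anal Appl 26:272–284

Nishijima M, Li G, Lourenço BF (2026) Radial-type error bounds for semidefinite feasibility problems without strict feasibility: qualitative estimates and asymptotic tightness. arXiv:2608.09013

Qi HD (2009) Positive semidefinite matrix completions on chordal graphs and constraint nondegeneracy in semidefinite programming. Linear Algebra Appl 430:1151–1164

Rebonato R, Jäckel P (1999) The most general methodology for creating a valid correlation matrix for risk management and option pricing purposes. J Risk 2:17–27

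Robinson SM (1975) An application of error bounds for convex programming in a linear space. SIAM J Control 13:271–273

Shen C, Fan C, Wang Y, Xue W (2020) Limited memory BFGS algorithm for the matrix approximation problem in Frobenius norm. Comput Appl Math 39:43

Tanigawa S (2017) Singularity degree of the positive semidefinite matrix completion problem. SIAM J Optim 27:986–1009

Zhang S (2000) Global error bounds for convex conic problems. SIAM J Optim 10:836–851
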